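# Max-Quantile Bandits over a Range of Levels: Tight Worst-Case Bounds and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a max-quantile bandit problem in which one arm out of $K$ must serve all upper-quantile levels up to $\lambda$. Each arm is scored by its largest David–Shimkin gap over these levels. For $K\ge4$, $\epsilon\le\lambda/64$ and $\delta\le1/4$, we show that finding an arm within $\epsilon$ of the best score, with probability $1-\delta$, has worst-case expected sample complexity
$$\Theta\Big(\frac{K\lambda}{\epsilon^2}\ln\frac{\min\{\ln K,\lambda/\epsilon\}}{\delta}\Big).$$
We also consider finding an arm that is $\epsilon$-optimal at all these levels, given that some arm is $\theta\epsilon$-optimal at all of them. For fixed $\theta\in[1/2,1)$ the order is the same. For fixed $\theta<1/2$ it drops to $K\lambda\epsilon^{-2}\ln(1/\delta)$.

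## 1 Introduction

In a pure exploration bandit problem, an agent samples $K$ unknown reward distributions, called arms, and then recommends one. In the max-quantile version, arms are ranked by the reward that they reach with probability $\lambda$. An arm is $\epsilon$-optimal at level $\lambda$ if it reaches the best such reward with probability at least $\lambda-\epsilon$.

David and Shimkin [4] bounded the sample complexity of finding such an arm. In the worst case, their lower bound has order $K\lambda(1-\lambda)\epsilon^{-2}\ln(1/\delta)$. Their upper bound has order $K\lambda\epsilon^{-2}\ln(K/\delta)$, apart from a double-logarithmic term, and they ask about the logarithmic gap.

The worst-case result can be improved in two natural ways. First, the $\ln K$ can be removed, as median elimination [5] does for means (see Remark 2). Second, a budget of order $K\lambda\epsilon^{-2}\ln(K/\delta)$ suffices to learn the whole upper tail of every arm. It therefore supports a recommendation for all levels up to $\lambda$, which matters when the decision maker's attitude to risk is not known. We ask whether both improvements can be had together, and show that they cannot.

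The single-level PAC problem is due to Szörényi et al. [16], and was studied further in [9, 13, 15]. Confidence bands valid at all levels appear in [9, 16], but the identification guarantees there concern one prescribed level and contain a $\ln K$. For a range of levels, we know of no earlier upper bound better than uniform sampling, and no lower bound superlinear in $K$. Our score is built from the one-sided Kolmogorov distance, which is used in [2] to measure departures from stochastic dominance.

The closest techniques come from other problems. Our lower bound is related to the $n\ln t$ bounds for noisy threshold functions [6, 7] and for selecting $t$ arms [10]. A factor $\ln\min\{K,1/\epsilon\}$ arises in skyline identification [3], where many arms are returned. Our search subroutine solves a problem akin to the noisy evaluation of DNF formulas, studied for bounded width by Kenyon and King [12], and it starts with a random net in the manner of [8]. The threshold at one half has a computational analogue in the approximation of the directed radius of a graph [1].

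We prove that covering all levels up to $\lambda$ adds, in order of magnitude, exactly $\ln\min\{\ln K,\lambda/\epsilon\}$ to the usual factor $\ln(1/\delta)$. For constant $\delta$ and $\lambda/\epsilon\ge\ln K$, the dependence on the number of arms is thus $K\ln\ln K$. The lower bound holds for densities between $1/2$ and $3/2$, and even if some arm is promised to be $\epsilon/2$-optimal at all these levels. If the promised fraction of $\epsilon$ is any constant below $1/2$, the extra term disappears. All our bounds are worst-case bounds, not gap-dependent ones, and they assume $K\ge4$, $\epsilon\le\lambda/64$ and $\delta\le1/4$.

Section 2 defines the model. Section 3 constructs the hard example and proves the lower bound. Section 4 gives the matching algorithms, and Section 5 concludes.

## 2 Model Definition

Arm $k\in\{1,\dots,K\}$ yields i.i.d. real rewards with an arbitrary CDF $F_k$ and tail function $G_k(x)=P(X_k\ge x)$. An algorithm samples adaptively and returns an arm $k'$ after $T$ samples. We require $T$ to be almost surely finite on every instance. The sample complexity is $E[T]$.

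A *level* is a number $s\in(0,1)$. As in [4], let $Q_k(s)=\inf\{x:F_k(x)>1-s\}$ and $x_s^*=\max_kQ_k(s)$. Then
$$x\le Q_k(s)\iff G_k(x)\ge s,\tag{1}$$
and the gap defined in [4] is $\Delta_{k,s}=s-G_k(x_s^*)$. Fix $\lambda\in(0,1]$.

**Definition 1.** *The uniform gap of arm $k$ is $R_k=\sup_{s\le\lambda}\max\{\Delta_{k,s},0\}$. We write $R^*=\min_kR_k$, and fix an arm $j^*$ that attains the minimum.*

By (1), $R_k\le\epsilon$ means that $Q_k(s-\epsilon)\ge x^*_s$ for all levels $\epsilon<s\le\lambda$. This is the requirement of [4], imposed at all these levels together.

Let $H_k=\min\{G_k,\lambda\}$ and $H^*=\max_kH_k$, and let $\|\cdot\|$ be the supremum norm. Then
$$R_k=\|H^*-H_k\|.\tag{2}$$
Indeed, $H^*(x_s^*)\ge s$ gives $\Delta_{k,s}\le H^*(x_s^*)-H_k(x_s^*)$. Conversely, suppose $H^*(x)>H_k(x)$, so that $H_k(x)=G_k(x)$. Every level $s<H^*(x)$ has $x\le x_s^*$, and hence $\Delta_{k,s}\ge s-H_k(x)$. Now let $s\uparrow H^*(x)$.

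**Definition 2.** *An algorithm is* uniformly $(\epsilon,\delta)$-correct *if $P(R_{k'}\le R^*+\epsilon)\ge1-\delta$ on every instance. For $\theta\in[0,1)$, it is* $(\theta,\epsilon,\delta)$-correct *if $P(R_{k'}\le\epsilon)\ge1-\delta$ on every instance with $R^*\le\theta\epsilon$.*

Throughout the paper we assume
$$K\ge4,\qquad0<\epsilon\le\lambda/64,\qquad0<\delta\le1/4,\tag{3}$$
and we put $\ell=\min\{\ln K,\lambda/\epsilon\}$. Implied constants are absolute unless stated otherwise.

## 3 Lower Bound

**Theorem 1.** *Assume (3), and let $t=\lfloor\min\{\log_4K,\lambda/(64\epsilon)\}\rfloor$. Suppose that an algorithm is uniformly $(\epsilon,\delta)$-correct, or is $(\theta,\epsilon,\delta)$-correct for some $\theta\ge1/2$. Then there is an instance, with densities in $[1/2,3/2]$ on $[0,1]$, on which*
$$E[T]\ge\frac{K\lambda}{1088\,\epsilon^2}\ln\frac{3t}{4\delta}.\tag{4}$$
*In the second case the instance satisfies $R^*\le\epsilon/2$.*

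Since $t\ge\max\{1,\ell/128\}$, the bound is $\Omega(K\lambda\epsilon^{-2}\ln(\ell/\delta))$. It comes from the following example, in which naming one good arm reveals which $t$ out of $2t$ groups contain a slightly improved arm.

**Example 1.** Let $0<a\le\epsilon$. A *profile* is a continuous piecewise linear function $h$ that vanishes outside $(0,\lambda)$ and has $|h'|\le1/2$. It defines an arm by $G(1-u)=u+h(u)$ for $u\in[0,1]$. This arm has density in $[1/2,3/2]$. For such arms, (2) becomes
$$R_j=\max_u\,\big(h^*(u)-h_j(u)\big),\qquad h^*=\max_kh_k.$$

Let $\pi$ be the trapezoid that vanishes at $0$ and $\lambda$ and equals $1$ on $[\lambda/4,3\lambda/4]$. Divide the latter interval into $2t$ equal parts, and let $\tau_i$ be the symmetric tent of height $1$ on part $i$.

Form $2t$ groups of $b=\lfloor K/(4t)\rfloor$ arms each. As $K\ge4^t\ge4t$, we have $tb\ge K/8$. A *configuration* $\sigma$ is a set of marked arms, at most one from each group. Let $A=A(\sigma)$ be the set of groups that contain a marked arm. Assign profiles as follows.

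- An unmarked arm of group $i$ has profile $4a(\tau_i-\pi)$.
- A marked arm of group $i$ has profile $4a(\tau_i-\pi)+a\pi$.
- For each $t$-element set $D$ of groups there is one *candidate* arm, with profile
$$-a\sum_{i\in D}\tau_i-\frac aK\sum_{i\in D\cap A}\tau_i.$$
- All remaining arms have profile $-4a\pi$.

There are enough arms, since $2tb\le K/2$ and $\binom{2t}{t}\le4^t/2\le K/2$. All slopes are at most $32at/\lambda\le1/2$ in absolute value.

Because $\tau_i\le\pi$, we have $h^*\le a\sum_{i\in A}\tau_i$, with equality at $\lambda/4$ and at the peak of each $\tau_i$ with $i\in A$. Hence:

- A candidate with $D\cap A=\emptyset$ has uniform gap at most $a$.
- Any other candidate has uniform gap at least $2a+a/K$.
- Every non-candidate has uniform gap at least $3a$.

So $R^*\le a$ whenever $|\sigma|\le t$. If $|\sigma|=t$, the only arm with uniform gap at most $2a$ is the candidate for the complement of $A(\sigma)$. Denote it by $c(\sigma)$.

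*Proof (Theorem 1).* Take $a=\epsilon$ in the first case and $a=\epsilon/2$ in the second. In both cases, $P_\sigma(k'=c(\sigma))\ge1-\delta$ whenever $|\sigma|=t$. Let $\bar T$ be the maximum of $E_\sigma[T]$ over configurations of size $t-1$ or $t$. We may assume that it is finite.

We use the change of measure inequality [11, Lemma 1]. Let $\nu,\nu'$ be instances whose corresponding arms are mutually absolutely continuous, let $N_j$ count the samples of arm $j$, and let $\mathcal A$ be an event determined at time $T$. Then
$$\sum_jE_\nu[N_j]\,KL(\nu_j,\nu'_j)\ge\mathrm{kl}\big(P_\nu(\mathcal A),P_{\nu'}(\mathcal A)\big),$$
where $\mathrm{kl}$ is the Bernoulli divergence.

Call $(\sigma,k)$ a *pair* if arm $k$ lies in a group outside $A(\sigma)$, and write $\sigma+k$ for the configuration in which $k$ is also marked. Bounding $KL$ by $\chi^2$ shows that arms with profiles $h$ and $g$ have divergence at most $2\int(h'-g')^2$. Marking $k$ therefore changes arm $k$ by a divergence of at most $16a^2/\lambda$. It changes each candidate by at most $32a^2t/(K^2\lambda)\le8a^2/(K\lambda)$, and it changes no other arm. Thus
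$$\mathrm{kl}\big(P_\sigma(\mathcal A),P_{\sigma+k}(\mathcal A)\big)\le\frac{16a^2}{\lambda}E_\sigma[N_k]+\frac{8a^2}{K\lambda}E_\sigma[T].$$

Fix the size of $\sigma$ to be $t-1$ or $t$, choose an event for each pair, and average over the pairs. Each $\sigma$ belongs to the same number of pairs, which is at least $K/8$. By the joint convexity of $\mathrm{kl}$,
$$\mathrm{kl}(q,q')\le\frac{136a^2}{K\lambda}\bar T,\tag{5}$$
where $q$ and $q'$ are the averages of $P_\sigma(\mathcal A)$ and $P_{\sigma+k}(\mathcal A)$.

For $|\sigma|=t$, choose $\mathcal A=\{k'=c(\sigma)\}$, so that $q\ge1-\delta$. Each configuration of size $t+1$ arises from exactly $t+1$ pairs, and their events are disjoint. Hence $q'\le1/(t+1)$. This step does not require correctness on the larger configuration.

For $|\sigma|=t-1$, choose $\mathcal A=\{k'=c(\sigma+k)\}$, so that $q'\ge1-\delta$. For fixed $\sigma$ the event depends only on the group of $k$, and the $t+1$ available groups give disjoint events. Hence $q\le1/(t+1)$.

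Put $x=1-\delta$ and $y=1/(t+1)$, so that $x-y\ge1/4$. Adding the two instances of (5) and using the monotonicity of $\mathrm{kl}$ gives
$$\frac{272a^2}{K\lambda}\bar T\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,x)=(x-y)\ln\frac{(1-\delta)t}{\delta}\ge\frac14\ln\frac{3t}{4\delta}.$$
Since $a\le\epsilon$, (4) follows. □

**Remark 1.** Delete the candidates, and take $a=\epsilon$ and $t=\lfloor\min\{K/4,\lambda/(64\epsilon)\}\rfloor$. An estimate of $H^*$ with error at most $\epsilon/3$ then determines $A(\sigma)$. The same proof shows that such an estimate costs $\Omega(K\lambda\epsilon^{-2}\ln(\min\{K,\lambda/\epsilon\}/\delta))$ samples. So for small $\epsilon$, an algorithm that matches Theorem 1 must find the arm nearest to $H^*$ without learning $H^*$.

## 4 Algorithms

We give three algorithms. The first two match Theorem 1, for $\lambda/\epsilon\le\ln K$ and for $\lambda/\epsilon\ge\ln K$ respectively. The third shows that the condition $\theta\ge1/2$ cannot be weakened.

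An *estimate* of an arm is $\min\{\hat G,\lambda\}$, where $\hat G$ is the empirical tail function of a fresh sample. Set
$$\eta=\epsilon/26,\qquad W=\lceil8\ln K\rceil,\qquad n(p)=\lceil12\lambda\eta^{-2}\ln(4/p)\rceil.$$
Note that $12\le W\le9\ln K$. By Lemma 1 below, an estimate from $n(p)$ samples is within $\eta$ of $H_k$ with probability at least $1-p$. Some estimates are drawn only when first needed and are then stored. The analysis treats them as drawn in advance.

### 4.1 The Envelope Algorithm

This algorithm ranks the arms by cheap estimates and checks an estimate only when it is about to be used. We call the check an *audit*.

Fix $p\le1/16$. For $u\ge0$, let $H_k^u$ be an estimate from $8^un(p)$ samples, and write $\hat H_k=H_k^0$. Call $H_k^u$ *accurate* if $\|H_k^u-H_k\|\le2^{-u}\eta$. By Lemma 1, it is inaccurate with probability at most $4(p/4)^{2^u}\le p^{2^u}$.

An audit of arm $k$ to stage $z$ checks that $\|H_k^u-H_k^{u-1}\|\le3\cdot2^{-u}\eta$ for $u=1,\dots,z$. It stops and fails at the first violation. A *full* audit has $z=z_0=\lceil\log_2W\rceil$. We use three properties.

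- **(A1)** Call an arm *reliable* if all its estimates are accurate. A given arm is reliable with probability at least $1-2p$, and a reliable arm passes every audit.
- **(A2)** If $k$ passes to stage $z$ and $H_k^z$ is accurate, the triangle inequality gives $\|\hat H_k-H_k\|\le3\eta$. All the $H_k^{z_0}$ are accurate except with probability $Kp^W\le p$.
- **(A3)** An audit to stage $z$ costs at most $2\cdot8^zn(p)$ samples, so a full audit costs at most $16W^3n(p)$. A violation at stage $u$ has probability at most $2p^{2^{u-1}}$. Since estimates are stored, the expected total cost of failed audits is at most $4Kn(p)\sum_{u\ge1}8^up^{2^{u-1}}=O(Kn(p))$.

To *select by a score* means to fully audit the arms in decreasing order of the score and take the first that passes. If none passes, take any arm.

> **Algorithm 1 (Envelope)**
>
> 1. Set $M=\lceil\lambda/\eta\rceil-1$ and $p=\delta/(4M)$. Draw $\hat H_k$ for every arm.
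> 2. For $i=2,\dots,M$, select an arm $c_i$ by the score $\max\{x:\hat H_k(x)\ge(i-1)\eta\}$.
> 3. Set $\tilde H=\max_i\hat H_{c_i}$. Return the arm selected by the score $-\|\tilde H-\hat H_k\|$.

**Theorem 2.** *Assume (3) and $\lambda/\epsilon\le\ln K$. Algorithm 1 is uniformly $(\epsilon,\delta)$-correct, and*
$$E[T]=O\Big(\frac{K\lambda}{\epsilon^2}\ln\frac{\lambda}{\epsilon\delta}\Big).$$

The saving comes from the fact that only $M$ particular arms need to be reliable.

*Proof.* For $i=2,\dots,M$, fix an arm $k_i$ that is optimal at level $i\eta$. With probability at least $1-(2M+1)p\ge1-\delta$, these arms and $j^*$ are reliable and all the $H_k^{z_0}$ are accurate. Assume this event.

By (A2), $\tilde H\le H^*+3\eta$. In selection $i$, arm $k_i$ has score at least $x^*_{i\eta}$ and would pass the audit. Hence $\tilde H(x^*_{i\eta})\ge(i-1)\eta$.

Given $x$, let $i\in\{0,\dots,M\}$ be maximal with $i\eta\le H^*(x)$. Then $H^*(x)\le(i+1)\eta$. If $i\ge2$, we have $x\le x^*_{i\eta}$, and so $\tilde H(x)\ge H^*(x)-2\eta$. For $i\le1$ this inequality is trivial. Thus $\|\tilde H-H^*\|\le3\eta$, and
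$$R_{k'}\le\|\tilde H-\hat H_{k'}\|+6\eta\le\|\tilde H-\hat H_{j^*}\|+6\eta\le R^*+10\eta.$$

At most $M$ audits are passed. By (A3), $E[T]=O((K+MW^3)n(p))$. Finally, $MW^3=O(\ln^4K)=O(K)$. □

**Remark 2.** For a single level $\lambda<1$, take $p=\delta/4$ and select once, by the score $\max\{x:\hat H_k(x)\ge\lambda-\eta\}$. The same argument gives $\Delta_{k',\lambda}\le4\eta$ with probability at least $1-\delta$. The cost is $O(K\lambda\epsilon^{-2}\ln(1/\delta))$, with no condition relating $\epsilon$ to $K$. The extra term in Theorem 1 is therefore due to the range of levels.

For the concentration bounds, represent $n$ rewards of an arm as $Q(U_1),\dots,Q(U_n)$, with independent uniform $U_i$. Let $\hat U$ be the empirical CDF of the $U_i$, and put $e(u)=\hat U(u)-u$. By (1), $\hat G(x)=\hat U(G(x))$, even if the rewards have atoms.

**Lemma 1.** *If $[u_0,u_0+c]\subseteq[0,1]$ and $0<\xi\le c$, then*
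$$P\Big(\sup_{u_0\le u\le u_0+c}|e(u)-e(u_0)|>\xi\Big)\le4\exp\Big(-\frac{n\xi^2}{12c}\Big).$$
*Moreover, $\|\hat H-H\|\le\sup_{u\le\lambda}|e(u)|$. Hence $P(\|\hat H-H\|>\xi)\le4\exp(-n\xi^2/(12\lambda))$ for $0<\xi\le\lambda$.*

*Proof.* Let $m$ points fall in the interval, and let $d$ be the Kolmogorov distance of their empirical law from the uniform law on it. The supremum is at most $(|m-nc|+md)/n$. Chernoff's bound gives $P(|m-nc|>n\xi/2)\le2\exp(-n\xi^2/(12c))$.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $P(d>y\mid m)\le2\exp(-2my^2)$. For $m\le3nc/2$ it gives $P(md>n\xi/2\mid m)\le2\exp(-n\xi^2/(3c))$. This proves the first claim.

If $G(x)\le\lambda$, then $|\hat H(x)-H(x)|\le|e(G(x))|$. Otherwise $H(x)=\lambda$ and $\lambda\ge\hat H(x)\ge\lambda-|e(\lambda)|$. □

### 4.2 The Template Algorithm

When $\epsilon$ is small, Remark 1 rules out estimating $H^*$. We use instead that the error of an empirical tail function varies slowly. Even an arm that is badly estimated has, with high probability, a nearly constant error on each of $O(\ln K)$ known intervals. Its true tail is then described by a short list of yes/no questions.

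Let $\hat G_k$ be an empirical tail function, and let $\hat H_k=\min\{\hat G_k,\lambda\}$. The *windows* of arm $k$ are the nonempty sets among
$$I_{k,w}=\big\{x:\min\{\lfloor W\hat G_k(x)/\lambda\rfloor,2W\}=w\big\},\qquad w=0,\dots,2W.$$
A *template* $v=(k,w,i)$, where $i$ is an integer with $|i|\le W$, is the function $f_v=\min\{\hat G_k+i\eta,\lambda\}$ on the window $I_v=I_{k,w}$.

The set $V$ of *items* consists of all templates and all arms. Each item belongs to one arm, and $|V|\le5KW^2$. For a function $g$, a template $v$ and an arm $k$, define
$$\phi_v(g)=8\eta-\sup_{I_v}|g-f_v|,\qquad\phi_k(g)=\|g-\hat H_k\|-5\eta.$$
A large value means that the template fits $g$, or that $g$ contradicts the first estimate of the arm. The items that could disqualify arm $j$ at a threshold $r$ are
$$S_j(r)=\{j\}\cup\big\{\text{templates }v:\ \sup_{I_v}(f_v-\hat H_j)>r\big\}.$$

The algorithm calls the procedure Search of Lemma 3 below. Given two noisy readings of a set $Z$ and a few exact probes, Search looks for a set $S_j$ that avoids $Z$.

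> **Algorithm 2 (Template)**
>
> 1. If $\delta<1/K$, estimate every arm from $n(\delta/K)$ samples and return a minimizer of $\|\max_k\hat H_k-\hat H_j\|$.
> 2. Otherwise set $p=\delta/W^{13}$, $B=\lceil K/W^2\rceil$ and $L=5W^5$. Draw three estimates $\hat H_k,H'_k,H''_k$ of each arm, each from $n(p)$ samples. Build $V$ from the first sample.
> 3. With $k$ denoting the arm of item $v$, set $Y'=\{v:\phi_v(H'_k)\ge0\}$ and $Y''=\{v:\phi_v(H''_k)\ge0\}$.
> 4. Let $\bar H_k$ be an estimate from $n(e^{-W})$ samples, drawn only when an item of arm $k$ is first probed. A probe reveals membership in
> $$Z=\{v:\phi_v(\bar H_k)\ge2\eta\}\quad\text{and}\quad Z^+=\{v:\phi_v(\bar H_k)\ge-2\eta\}.$$
> 5. Let $\hat R=\min_j\|\max_k\hat H_k-\hat H_j\|$. For $q=-2W,\dots,2W$, run Search on the sets $S_j(r)$ with $r=\hat R+(12+q)\eta$. Return the first arm found, or any arm if none is found.

**Theorem 3.** *Assume (3) and $\lambda/\epsilon\ge\ln K$. Algorithm 2 is uniformly $(\epsilon,\delta)$-correct, and on every run*
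$$T=O\Big(\frac{K\lambda}{\epsilon^2}\ln\frac{\ln K}{\delta}\Big).$$

The proof shows that an arm whose set avoids $Z$ has uniform gap little more than $r$, and that the set of $j^*$ avoids $Z^+$ once $r$ slightly exceeds $R^*$.

*Proof.* If $\delta<1/K$, step 1 costs $O(K\lambda\epsilon^{-2}\ln(1/\delta))$. By (2) and a union bound, it gives $R_{k'}\le R^*+4\eta$ with probability at least $1-\delta$.

Now let $\delta\ge1/K$. There are at most $5W$ calls to Search, each with at most $3B$ probes. Hence $T\le3Kn(p)+15WB\,n(e^{-W})$. This has the stated order, because $n(e^{-W})=O(W\lambda/\epsilon^2)$ and $W^2B\le K+W^2=O(K)$.

Let $\mathcal E$ be the event that the following hold:

- The conclusions of Lemma 2 hold for the first sample of every arm.
- $\|\bar H_k-H_k\|\le\eta$ for every $k$.
- $\|\hat H_{j^*}-H_{j^*}\|\le\eta$.

Lemma 2 applies because $W\eta\le9\epsilon\ln K/26\le\lambda/2$ and $\ln(4/p)\ge3$. Thus $P(\mathcal E^c)\le5KWe^{-W}+p$.

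Condition on the first samples and on all the $\bar H_k$, and suppose that $\mathcal E$ holds. This fixes $V$, $Z$, $Z^+$, the thresholds and the sets $S_j(r)$. Each $\phi_v$ is 1-Lipschitz, and $\|H'_k-\bar H_k\|\le2\eta$ with probability at least $1-p$. The same holds, independently, for $H''_k$. So $Y'$ and $Y''$ satisfy the assumptions of Lemma 3.

Since $|V|/B\le5W^4$, each call fails with probability at most $Ke^{-W}+70pW^9$. Take a union bound over all calls, whether or not they are executed. Including $\mathcal E^c$, the total failure probability is at most
$$10KWe^{-W}+351pW^{10}\le\delta.$$
Here we used $e^{W/2}\ge K^4\ge16K^2$, $e^{W/2}\ge2W$ and $W^3\ge1728$. Assume from now on that nothing fails.

Suppose that $S_j(r)\cap Z=\emptyset$. Since $j\notin Z$, we have $\|\hat H_j-H_j\|\le8\eta$. For any $k$ and $x$, Lemma 2 gives a template $v$ of arm $k$ with $x\in I_v$ and $\sup_{I_v}|f_v-H_k|\le5\eta$. This template lies in $Z$, and so not in $S_j(r)$. Therefore
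$$H_k(x)-H_j(x)\le f_v(x)-\hat H_j(x)+13\eta\le r+13\eta.$$
So an arm found at threshold $r$ has $R_j\le r+13\eta$.

Next, $j^*\notin Z^+$, because $\|\bar H_{j^*}-\hat H_{j^*}\|\le2\eta$. A template $v\in Z^+$ of arm $k$ satisfies $f_v\le H_k+11\eta$ on $I_v$, and hence $f_v-\hat H_{j^*}\le R^*+12\eta$ there. So $S_{j^*}(r)\cap Z^+=\emptyset$ whenever $r\ge R^*+12\eta$, and Search then finds an arm.

Finally, $|\hat R-R^*|\le2W\eta$ by Lemma 2, so some threshold lies in $[R^*+12\eta,R^*+13\eta]$. The algorithm stops at that threshold or earlier. Thus $R_{k'}\le R^*+26\eta=R^*+\epsilon$. □

**Lemma 2.** *Suppose that $W\eta\le\lambda/2$ and that $\hat G$ is based on $n\ge36\lambda/\eta^2$ samples. With probability at least $1-4We^{-W}$, we have $\|\hat H-H\|\le W\eta$, and every window has a template within $5\eta$ of $H$ on that window.*

*Proof.* Let $\Lambda=\min\{3\lambda,1\}$, and divide $[0,\Lambda]$ into $W$ cells of length $c=\Lambda/W\ge2\eta$. By Lemma 1, with the stated probability, $e(\cdot)$ stays within $\eta$ of its value at the left endpoint in every cell. Then, for $u,u'\in[0,\Lambda]$,
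$$|e(u)|\le W\eta\le\lambda/2,\qquad|e(u)-e(u')|\le3\eta+\eta|u-u'|/c.\tag{6}$$
The first claim follows from Lemma 1.

On window $2W$ we have $\hat G\ge2\lambda$. Since $\hat U(\lambda)\le3\lambda/2$, this forces $G>\lambda$, and the template with $i=0$ equals $H$.

On any other window, $\hat G<2\lambda$. This forces $G\le\Lambda$, because $\hat U(3\lambda)\ge5\lambda/2$ when $3\lambda<1$. Take $x,x'$ in the window, and put $u=G(x)$, $u'=G(x')$ and $d=|e(u)-e(u')|$. Since $|\hat G(x)-\hat G(x')|\le\lambda/W\le c$, we have $|u-u'|\le c+d$. By (6), $d\le4\eta+d/2$, so $d\le8\eta$.

Thus, on the window, $G-\hat G$ takes values in a subinterval of $[-W\eta,W\eta]$ of length at most $8\eta$. Choose $i\eta$ nearest to its midpoint. Then $|\hat G+i\eta-G|\le5\eta$, and truncation at $\lambda$ preserves this bound. □

**Lemma 3.** *Let $S_1,\dots,S_K\subseteq V$ be known sets, let $N=|V|$, and let $Z\subseteq Z^+\subseteq V$ be unknown. Probing an item reveals its membership in $Z$ and in $Z^+$. Two independent random sets $Y',Y''$ are given. Each omits any given item of $Z$ with probability at most $p$, and contains any given item outside $Z^+$ with probability at most $p$.*

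*For positive integers $B$ and $L$, there is a procedure Search that makes at most $3B$ probes and returns an index or nothing. Except with probability*
$$Ke^{-LB/N}+2p\,(N/B+L+LN/B),$$
*both of the following hold:*

1. *A returned index $j$ satisfies $S_j\cap Z=\emptyset$.*
2. *If some $S_j$ is disjoint from $Z^+$, an index is returned.*

No independence between items is assumed.

*Proof.* The procedure has four steps.

*Step 1.* Probe $B$ independent uniform items. Let $J$ contain the indices whose sets include no probed item of $Z^+$.

*Step 2.* Cover $V_0=\bigcup_{j\in J}S_j$ greedily. Repeatedly choose $j\in J$ whose set has the most uncovered items, and make these items the next *block*. Order $V_0$ with later blocks first. Let $\beta(v)$ be the size of the block containing $v$.

*Step 3.* Start with $\Gamma=\emptyset$. While some $j\in J$ has $|(S_j\cap Y')\setminus\Gamma|>2L$, add these items to $\Gamma$. If $|\Gamma|>B$, return nothing. Otherwise probe $\Gamma$, and delete from $J$ every index whose set meets $\Gamma\cap Z$ or $(Y'\cap Y'')\setminus\Gamma$.

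*Step 4.* Choose $j\in J$ and probe $S_j$ in the order of Step 2. On finding an item of $Z$, delete all indices whose sets contain it, and choose again. Return the current index if its set is exhausted, or if this step would need more than $B$ probes in total. Return nothing if $J$ is empty.

A set with more than $L$ items of $Z^+$ survives Step 1 with probability at most $e^{-LB/N}$. Condition on an outcome of Step 1 in which no such set survives. Each block then contains at most $L$ items of $Z$, so
$$\sum_{v\in Z\cap V_0}\beta(v)\le LN.\tag{7}$$
Also, for $j\in J$, an item $v\in S_j$ has position at most $\beta(v)$ in $S_j$. Indeed, $v$ and all items before it were uncovered when the block of $v$ was chosen, and that choice was greedy.

In each batch added to $\Gamma$, more than half of the items lie outside $Z^+$. Hence $|\Gamma|\le2|Y'\setminus Z^+|$, and Markov's inequality gives $P(|\Gamma|>B)\le2pN/B$.

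Fix an index $j$ with $S_j\cap Z^+=\emptyset$, if there is one. It can be deleted only if $Y''$ contains one of the at most $2L$ items of $(S_j\cap Y')\setminus\Gamma$. These items are determined independently of $Y''$, so this has probability at most $2pL$. This proves the second claim.

Let $Z_0=(Z\cap V_0)\setminus(Y'\cap Y'')$. By (7) and Markov's inequality, $\sum_{v\in Z_0}\beta(v)\le B$ except with probability $2pLN/B$. After Step 3, every remaining index has $S_j\cap Z\subseteq Z_0$. So scanning a set that meets $Z$ reaches some $v\in Z_0$ within $\beta(v)$ probes, and different scans reach different items. Together these scans need at most $B$ probes, so none of them is interrupted. A scan of a set that avoids $Z$ ends the procedure. This proves the first claim. □

### 4.3 The Objection Algorithm

Suppose that $R^*\le r$ for a known $r$. By (2), any arm with $H_j\ge H_{j^*}-r$ has $R_j\le2r$. If a factor of two is acceptable, it is therefore enough to compare arms within a shrinking set that contains $j^*$.

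We use the audits of Section 4.1. Say that $k$ *objects* to $j$ if $\sup_x(\hat H_k(x)-\hat H_j(x))>r+6\eta$.

> **Algorithm 3 (Objection)**
>
> Set $p=\delta/5$, draw every $\hat H_k$, and let $C$ contain all arms. At the start of each round $u=0,1,\dots$, declare all arms of $C$ *waiting*. While some $j\in C$ is waiting:
>
> 1. If no arm of $C$ objects to $j$, fully audit $j$. Return it if it passes, and otherwise delete it from $C$.
> 2. Otherwise choose an objector $k\in C$, and let $D$ be the set of waiting arms in $C$ to which $k$ objects. Audit $k$ to stage $z=u+\lceil\log_8|D|\rceil$.
>    - If it fails, delete $k$ from $C$.
>    - If it passes, draw a new estimate $\check H$ of $k$ from $8^un(p)$ samples. If $\|\check H-\hat H_k\|\le4\eta$, delete $D$ from $C$. Otherwise *postpone* $D$: its arms stop waiting until the next round.
>
> If $C$ becomes empty, return any arm.

**Theorem 4.** *Assume (3) and let $r\ge0$. On every instance, Algorithm 3 has $E[T]=O(K\lambda\epsilon^{-2}\ln(1/\delta))$. If $R^*\le r$, then $R_{k'}\le2r+\epsilon$ with probability at least $1-\delta$.*

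*Proof.* Let $C_u$ be the set $C$ at the start of round $u$, taken to be empty if the algorithm has stopped. Within a round, the sets $D$ whose objectors pass are disjoint, and each arm is the objector for at most one of them. Since $|D|\le8^z\le8^{u+1}|D|$, these audits and the new estimates cost at most $17\cdot8^u|C_u|\,n(p)$ samples.

The set $C_{u+1}$ contains only postponed arms. By (A2), $D$ is postponed only if $\|\check H-H_k\|>\eta$ or $H_k^z$ is inaccurate. The first event has conditional probability at most $p^{2^u}$ given the past. The number of arms postponed for the second reason is at most $\sum_k\sum_{z\ge u}8^z\,\mathbf 1\{H_k^z\text{ is inaccurate}\}$. Hence
$$E|C_{u+1}|\le Kp^{2^u}+K\sum_{z\ge u}8^zp^{2^z}\le3K\,8^up^{2^u}.$$
Each round is finite, so the algorithm stops almost surely, and $\sum_u8^uE|C_u|=O(K)$. By (A3), the failed audits and the final full audit add $O((K+W^3)n(p))=O(Kn(p))$ samples in expectation. This proves the bound on $E[T]$.

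Now suppose $R^*\le r$. In each round, at most one new estimate is drawn for a set $D$ containing $j^*$. With probability at least $1-\sum_up^{2^u}\ge1-2p$, all these estimates have error at most $\eta$. With probability at least $1-5p=1-\delta$, in addition, $j^*$ is reliable and all the $H_k^{z_0}$ are accurate.

On this event $j^*$ fails no audit. If $k$ objects to $j^*$, then $\|\hat H_k-H_k\|>5\eta$, because $H_k\le H_{j^*}+r$. So a set containing $j^*$ is never deleted, and $j^*$ stays in $C$. The returned arm has therefore passed a full audit, and $j^*$ does not object to it. Thus $H_{j^*}-H_{k'}\le r+10\eta$, which gives $R_{k'}\le2r+\epsilon$. □

The four theorems determine the worst-case complexity of both problems in Definition 2.

**Corollary 1.** *Assume (3). The optimal worst-case sample complexity of uniformly $(\epsilon,\delta)$-correct algorithms is $\Theta(K\lambda\epsilon^{-2}\ln(\ell/\delta))$. For $(\theta,\epsilon,\delta)$-correct algorithms, on instances with $R^*\le\theta\epsilon$, it is*
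$$\Theta\Big(\frac{K\lambda}{\epsilon^2}\ln\frac1\delta\Big)\ \text{ if }0\le\theta<\tfrac12,\qquad\Theta\Big(\frac{K\lambda}{\epsilon^2}\ln\frac\ell\delta\Big)\ \text{ if }\tfrac12\le\theta<1,$$
*with constants that depend only on $\theta$.*

*Proof.* Theorems 1–3 give the first statement. They also give the case $\theta\ge1/2$, by running the algorithms with accuracy $(1-\theta)\epsilon$. For $\theta<1/2$, apply Theorem 4 with $r=\theta\epsilon$ and accuracy $(1-2\theta)\epsilon$.

The remaining lower bound is the standard Bernoulli one, as in [4]. Let all arms be Bernoulli with mean $\lambda/2$. At least $K-1$ arms are returned with probability at most $1/2$. Raising the mean of one of them by $2\epsilon$ keeps $R^*=0$ and makes it the only valid answer. The divergence is at most $18\epsilon^2/\lambda$. The change of measure inequality gives $E[T]\ge(K-1)\lambda\,\mathrm{kl}(1/2,1-\delta)/(18\epsilon^2)$. □

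## 5 Conclusion

We have determined how far the worst-case bound of [4] can be improved when one arm must serve all levels up to $\lambda$. Under (3), the term $\ln K$ can be lowered to $\ln\min\{\ln K,\lambda/\epsilon\}$ and no further. A promise that $R^*\le\theta\epsilon$, for fixed $\theta<1$, removes this term exactly when $\theta<1/2$.

The constants in our algorithms are large, and we make no claim about their practical performance. We leave open a gap-dependent version of these bounds, and the behavior of the complexity as $\theta$ approaches $1/2$ from below.
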